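# Random Smoothing Alone Is an Optimal Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing minimax rates for random smoothing concern kernel estimators that are also regularized by early stopping or weight decay. We show that the injected noise is enough on its own. Let a model average its output over $N$ freshly perturbed copies, or views, of each input. With Gaussian noise, the test error of every measurable function is bounded by its excess training loss plus a term that does not depend on the function. For an $s$-smooth target and $n$ observations of intrinsic dimension $d$, every near-minimizer has squared error $n^{-2/(2+d)}N^{-d/(2+d)}$, up to logarithms. This reaches the minimax rate $n^{-2s/(2s+d)}$ at $N=n^{2(s-1)/(2s+d)}$. No condition is placed on architecture, size or weights, and on smooth manifolds the bound is free of the ambient dimension. We prove a matching lower bound for every augmentation given by a Markov kernel, including random crops and masks. In particular, the usual practice of averaging losses over views cannot guarantee more than the Lipschitz rate $n^{-2/(2+d)}$ for an unconstrained model, even for linear targets.

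## 1 Introduction

Random smoothing trains a model on noisy copies of its inputs and averages the model over such copies at prediction time. It has long been regarded as a regularizer (Bishop, 1995; Grandvalet et al., 1997), and it is routinely applied to networks large enough to fit arbitrary labels.

Ding et al. (2023) began a nonparametric theory of the method. They study gradient descent with a randomly smoothed kernel and state nearly minimax rates when the stopping time or weight decay is tuned. Those devices are regularizers themselves, so the role of the noise is not isolated. Three questions remain. Does random smoothing regularize on its own, for example in the neural networks of their experiments? Does it matter that their loss averages predictions over views, whereas practice averages losses? Could crops, masks or other augmentations do better than additive noise?

We answer these questions by removing the model from the analysis. The loss is that of Ding et al. with fresh noise, and it is minimized over all measurable functions. Write
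$$
\rho(n,N)=n^{-\frac{2}{2+d}}N^{-\frac{d}{2+d}},\qquad N_*=n^{\frac{2(s-1)}{2s+d}},\qquad\text{so that}\quad \rho(n,N_*)=n^{-\frac{2s}{2s+d}}. \tag{1}
$$
Our results are the following.

- **Gaussian smoothing.** For $N\le N_*$, every near-minimizer of the $N$-view loss has error $\rho(n,N)$, up to logarithms (Theorems 4.1 and 4.2). Hence $N_*<n$ views give the minimax rate for every $s\ge1$.
- **General augmentations.** With $N$ views in training and prediction, no augmentation has worst-case error of smaller order than $\rho(n,N)$ (Theorem 4.3). Gaussian noise is therefore optimal and $N_*$ views are necessary, both up to logarithms.
- **Averaged losses.** The usual augmented loss corresponds to $N=1$. Its worst-case error is at least of order $n^{-2/(2+d)}$ for every augmentation, however many views are used in prediction (Theorem 4.3).

These results have two implications. First, generalization is reduced to optimization. Any algorithm that brings the loss near its minimum is statistically near-optimal, and a larger model or longer training cannot spoil this. Second, the two ways of averaging are not interchangeable. The two losses differ by a term that vanishes with the noise level, but this term decides whether smoothness beyond Lipschitz can be exploited.

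Section 2 reviews related work and Section 3 describes the setting. Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

## 2 Related Works

Koistinen and Holmström (1991) observed that noise injection in an unconstrained model leads to the Nadaraya–Watson estimator. The sensitivity of this estimator to the design distribution is classical (Fan, 1992). Our lower bound extends that phenomenon to all augmentations and all numbers of views. Dao et al. (2019) describe augmentation as feature averaging plus a variance penalty, as in (3) below. Precise risk analyses exist for linear and random feature models (Lin et al., 2022; Morisset et al., 2026). Tahmasebi et al. (2026) count the augmentations needed to exploit a group invariance of the target. We assume no invariance.

Nearly minimax rates in the intrinsic dimension are known for Gaussian kernel methods (Hamm and Steinwart, 2021; Tang et al., 2024) and for networks of controlled size (Nakada and Imaizumi, 2020). Each relies on a penalty, a prior or a size constraint. Ding et al. (2023) use one stored set of noise vectors, whose size is at least of order $n^2$. They measure smoothness in a Sobolev space on $\mathbb R^D$. Restriction to a $d$-dimensional submanifold costs $(D-d)/2$ Sobolev derivatives, so their index differs from our $s$ when $d<D$. We use none of their results.

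The closest model-free result is that of Zhai et al. (2024), which builds on the kernel induced by an augmentation (Johnson et al., 2023). They bound the error of a norm-constrained linear probe on an arbitrary pretrained encoder. The target is assumed to lie in the induced kernel space, and the estimation term is of order $n^{-1/2}$. An empirical version of the same kernel appears below, but we impose no norm constraint and obtain matching upper and lower rates. Fathollah Pour and Ashtiani (2022) use Gaussian noise to control the capacity of compositions of classes that already have bounded capacity.

Two ideas in the proofs come from elsewhere. Splitting a Gaussian observation into two independent copies, and applying Hermite polynomials to one of them, is a device from functional estimation (Cai and Low, 2011). Building an estimator from pairwise tests goes back to Le Cam and Birgé (see Birgé, 2006).

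## 3 Random Smoothing Regression

### 3.1 Problem Setting

We observe i.i.d. pairs $(x_i,y_i)$, $i=1,\dots,n$, with $n\ge4$ and
$$
y_i=f^*(x_i)+\epsilon_i .
$$
The inputs have a distribution $P_X$ concentrated on a compact set $\Omega\subset\mathbb R^D$. No density is assumed. We write $|\cdot|$ for the Euclidean norm, $\langle f,g\rangle_n=n^{-1}\sum_if(x_i)g(x_i)$ for the empirical inner product, and $\|\cdot\|_n$ for its norm. The number $[t]$ is $t$ clipped to $[-1,1]$.

### 3.2 Random Smoothing without Early Stopping

**Definition 3.1 (Augmentation).** An augmentation is a Markov kernel $x\mapsto Q_x$ from $\Omega$ to a measurable space $\mathcal Z$. A draw $z\sim Q_x$ is a *view* of $x$. *Gaussian smoothing* is the case $Q_x=\mathcal N(x,\sigma^2I_D)$.

Additive noise, crops, masks, flips and their compositions are all augmentations. For measurable $h:\mathcal Z\to\mathbb R$ and independent views $z_k$ of $x$, put
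$$
\bar h_N(x)=\frac1N\sum_{k=1}^Nh(z_k),\qquad \bar h_\infty(x)=Sh(x)=\int h\,dQ_x,\qquad v_x(h)=\operatorname{Var}_{Q_x}(h).
$$
For finite $N$, the training loss is
$$
L(h)=\frac1n\sum_{i=1}^n\mathbb E\big(\bar h_N(x_i)-y_i\big)^2, \tag{2}
$$
where the expectation is over the views only. This is the objective of stochastic gradient descent (SGD) when new views are drawn at every step. Let $\bar Q=n^{-1}\sum_iQ_{x_i}$. The loss is finite exactly on $L_2(\bar Q)$, where
$$
L(h)=\|Sh-y\|_n^2+\frac1NV_n(h),\qquad V_n(h)=\frac1n\sum_{i=1}^nv_{x_i}(h). \tag{3}
$$
Averaging the losses of any number of fresh views gives (2) with $N=1$.

Prediction uses $N'$ views, where $N\le N'\le\infty$. The test error is
$$
R_{N'}(h)=\mathbb E\big([\bar h_{N'}(x)]-f^*(x)\big)^2 ,
$$
where the expectation is over a new input $x\sim P_X$ and its views.

The minimizer of $L$ is explicit. Let $w_i=n^{-1}dQ_{x_i}/d\bar Q$. Then $w(z)=(w_1(z),\dots,w_n(z))^\top$ is the posterior distribution of the sample index given a view $z$. Define
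$$
T_{ik}=\int w_k\,dQ_{x_i}=n\int w_iw_k\,d\bar Q .
$$
The matrix $T$ is symmetric, positive semidefinite and doubly stochastic, so $0\preceq T\preceq I$.

**Proposition 3.1.** The unique minimizer of $L$ in $L_2(\bar Q)$ is
$$
\hat h(z)=w(z)^\top By,\qquad B=N\big(I+(N-1)T\big)^{-1}\succeq I .
$$

For $N=1$ this is the Nadaraya–Watson estimator. For $N>1$ the fitted values $TBy$ are, up to the factor $N/(N-1)$, those of ridge regression with kernel matrix $T$ and ridge $1/(N-1)$. Thus the Monte Carlo error of a finite average acts as the penalty.

**Remark 3.1.** A model-free guarantee needs fresh noise and test-time views. With stored views, the loss involves only finitely many values of $h$. Without test-time views, $h$ could be changed on a Lebesgue-null set $\Omega$ at no cost in the Gaussian loss.

**Remark 3.2.** A gradient step need not evaluate $N$ views. The $i$th term of (2) is the mean of $(1-\frac1N)(h(z_1)-y_i)(h(z_2)-y_i)+\frac1N(h(z_1)-y_i)^2$. Our lower bound concerns the objective, however it is optimized.

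## 4 Main Results

### 4.1 Assumptions

Fix $s\ge1$, $d>0$, an integer $p\ge0$ and a constant $A\ge1$.

**Assumption 4.1 (Errors).** We have $|f^*|\le1$, $\mathbb E[\epsilon_i\mid x_i]=0$ and $\mathbb E[\epsilon_i^2\mid x_i]\le A$.

**Assumption 4.2 (Low intrinsic dimension).** For every $r\in(0,1]$, the set $\Omega$ is covered by at most $Ar^{-d}$ Euclidean balls of radius $r$ with centers in $\Omega$.

**Assumption 4.3 (Smoothness).** For every $c\in\Omega$ there are a $p\times D$ matrix $U_c$ with orthonormal rows and polynomial maps $\Gamma_c:\mathbb R^p\to\mathbb R^D$ and $F_c:\mathbb R^p\to\mathbb R$ of degree at most $s$. The coefficients of $F_c$ are bounded by $A$, and for all $x\in\Omega$,
$$
\big|x-\Gamma_c(U_c(x-c))\big|\le A|x-c|^s,\qquad \big|f^*(x)-F_c(U_c(x-c))\big|\le A|x-c|^s .
$$

**Example 4.1.** Let $\Omega$ be any set satisfying Assumption 4.2, and let $f^*$ be $s$-Hölder on $\mathbb R^D$. Take $p=D$, $U_c=I$, $\Gamma_c(t)=c+t$, and let $F_c$ be the Taylor polynomial of $f^*$. If $s=1$, constant maps suffice and $p=0$.

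**Example 4.2.** Let $\Omega$ be a compact $d$-dimensional submanifold of Hölder class $s>1$, and let $f^*$ be $s$-Hölder on it. Near $c$, the manifold is a graph over its tangent space. Take $p=d$, and let $\Gamma_c$ and $F_c$ be the Taylor polynomials of this parametrization and of $f^*$ in it. The constant $A$ depends on $s$, $d$, the volume, the chart radius and the Hölder norms, but not on $D$.

Except in Theorem 4.3 and its proof, $C$ and the constants implied by $\lesssim$ depend only on $(s,d,p,A)$.

### 4.2 Gaussian Smoothing on a Low Intrinsic Dimension Space

The first theorem holds for all functions at once.

**Theorem 4.1 (Model-free bound).** Suppose Assumptions 4.1–4.3 hold. Use Gaussian smoothing with $n^{-1}\le\sigma\le1$ and $1\le N\le\min\{n,\sigma^{2-2s}\}$. There is a function $\Xi\ge0$ of the sample such that
$$
R_{N'}(h)\le C\big(L(h)-\min L\big)+\Xi\qquad\text{for all }h\in L_2(\bar Q)\text{ and all }N'\ge N,
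$$
and
$$
\mathbb E\,\Xi\lesssim\frac{\sigma^2}{N}+\sigma^{2s}(\log n)^s+\frac{(\log n)^{p+1+d/2}}{n\sigma^d}.
$$

Balancing these terms gives the rate. Put $q=\max\{s,\,p+1+d/2\}$.

**Theorem 4.2 (Gaussian smoothing).** Suppose Assumptions 4.1–4.3 hold. Let $1\le N\le N_*$ and $\sigma=(N/n)^{1/(2+d)}$. Let $h$ be the output of any training procedure with $\mathbb E[L(h)-\min L]\lesssim\rho(n,N)$. Then for every $N'\ge N$,
$$
\mathbb E\,R_{N'}(h)\lesssim n^{-\frac2{2+d}}N^{-\frac d{2+d}}(\log n)^q. \tag{4}
$$
For $N=\lfloor N_*\rfloor$, this becomes
$$
\mathbb E\,R_{N'}(h)\lesssim n^{-\frac{2s}{2s+d}}(\log n)^q. \tag{5}
$$

For integer $d$ the assumptions include Hölder regression on $[0,1]^d$, so (5) is minimax up to the logarithm (Stone, 1982). In Example 4.2, neither the constants nor $q$ depend on $D$. The injected noise has length about $\sigma\sqrt D$, which may far exceed the diameter of the data.

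The next corollary treats neural networks, kernel SGD without a stopping rule, and unknown $s$ and $d$.

**Corollary 4.1.** Suppose Assumptions 4.1–4.3 hold. In parts 1 and 2, take $N$ and $\sigma$ as in Theorem 4.2.

1. There is a width $W_0$, depending on $n$, $N$ and the data distribution, with the following property. Let a model class contain the one-hidden-layer ReLU networks of width $W_0$. Any estimator in the class whose loss is within $1/n$ of the infimum over the class satisfies (4).
2. Let $K$ be a kernel with $K(z,z)\le1$ whose reproducing kernel Hilbert space is a Sobolev space on $\mathbb R^D$, such as a Matérn kernel. Start from $h_1=0$. At step $t$, draw a uniform index $i_t$ and $N$ views $z_{tk}$ of $x_{i_t}$, and set
$$
h_{t+1}=h_t-\beta_t\big(\langle h_t,\Phi_t\rangle_K-y_{i_t}\big)\Phi_t,\qquad \Phi_t=\frac1N\sum_kK(z_{tk},\cdot),\qquad\beta_t=\frac1{2\sqrt t}.
$$
The average of $h_1,\dots,h_t$ with weights proportional to $\beta_\tau(1-\beta_\tau)$ satisfies (4) for **every** $t\ge n^{C'}$. Here $C'$ may depend on $D$, $\Omega$ and $K$, but not on $n$.
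3. For all powers of two $\sigma\in[1/n,1]$ and $N\in[1,n]$, minimize $L$ to within $1/n$. Select the clipped $N$-view predictor with the smallest squared error on $n$ further observations. The selected predictor satisfies (5) with $N'=N$.

**Remark 4.1.** The best smoothing scale increases with $N$. Raising $N$ at a fixed scale weakens the penalty in (3). This is consistent with the experiments of Botev et al. (2022), in which averaging logits over more views hurt accuracy unless an invariance penalty was added.

### 4.3 General Augmentations

We now show that the rate (4) cannot be improved by changing the augmentation. Write $x^{(a)}$ for the $a$th coordinate of $x$.

**Theorem 4.3 (Lower bound for all augmentations).** For every integer $d\ge1$ there are $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $N\le N'\le\infty$, and let the errors be standard normal and independent of the inputs. Let $Q$ be any augmentation on $[0,1]^d$, possibly depending on $(n,N,N')$, and let $\hat h$ minimize $L$. Then there are a distribution $P_X$ on $[0,1]^d$ and a target $f^*\in\{0,x^{(1)}/2,\dots,x^{(d)}/2\}$ such that
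$$
\mathbb E\,R_{N'}(\hat h)\ge c_0\,\rho\big(n,\min\{N',N^2\}\big).
$$
If $N'\le N^2$, then $P_X$ can be taken uniform on a grid that depends only on $n$ and $d$.

For $N'=N\le N_*$, Theorems 4.2 and 4.3 give
$$
c_0\,\rho(n,N)\le\inf_Q\ \sup_{P_X,\,f^*}\ \mathbb E\,R_N(\hat h)\le C\rho(n,N)(\log n)^q .
$$
The supremum is over all distributions on $[0,1]^d$ and all targets bounded by one in an $s$-Hölder ball containing these linear functions. This lower bound holds even when $Q$ is designed with knowledge of $P_X$.

For $N=1$ the lower bound is $c_0n^{-2/(2+d)}$ for every $N'$, and (4) again matches it. More generally, when $s>1$, the minimax rate requires $N$ to grow polynomially in $n$, even with unlimited averaging at test time.

The proof rests on a trade-off. If the fitted model predicts linear functions well, a single view must locate its input accurately. An unconstrained model then fits the label noise at that resolution.

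## 5 Conclusions and Discussion

Gaussian noise, with predictions averaged over views, is a complete regularizer for Hölder regression on low-dimensional data. Its error as a function of the number of views is the best that any augmentation can guarantee, up to logarithms.

The results have limits. We do not prove that SGD finds a near-minimizer in a deep network. The lower bound concerns unconstrained models and worst-case targets, so a suitable architecture or a true invariance of the target may do better. It also excludes augmentations that combine observations, such as mixup.

Three questions remain open: whether the logarithms can be removed, whether $N$ or $N^2$ governs the rate when $N'\gg N$, and whether a model-free theory exists for the mixed smooth spaces of Ding et al. (2023).

## Appendix A. The Minimizer and Error Decomposition

*Proof of Proposition 3.1.* Since $\|h\|_{L_2(\bar Q)}^2=\|Sh\|_n^2+V_n(h)$, equation (3) reads
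$$
L(h)=\tfrac1N\|h\|_{L_2(\bar Q)}^2+\big(1-\tfrac1N\big)\|Sh\|_n^2-2\langle y,Sh\rangle_n+\|y\|_n^2 .
$$
This is strictly convex. For $h=w^\top u$ we have $Sh(x_i)=(Tu)_i$ and $\langle h,g\rangle_{L_2(\bar Q)}=\langle u,Sg\rangle_n$. The derivative of $L$ at $h$ in direction $g$ is therefore $2\langle \frac1Nu+(1-\frac1N)Tu-y,\,Sg\rangle_n$. It vanishes for $u=By$. ∎

Define the noiseless loss, its quadratic part, and a noise term by
$$
\mathcal E(h)=\|Sh-f^*\|_n^2+\frac{V_n(h)}N,\qquad \|g\|_*^2=\|Sg\|_n^2+\frac{V_n(g)}N,\qquad \Delta=\sup_{g\in L_2(\bar Q)}\big\{2\langle\epsilon,Sg\rangle_n-\|g\|_*^2\big\}.
$$
For $h,g\in L_2(\bar Q)$,
$$
\mathcal E(h)=L(h)-L(g)+\mathcal E(g)+2\langle\epsilon,S(h-g)\rangle_n .
$$
Apply the definition of $\Delta$ to $(h-g)/4$. The last term is then at most $4\Delta+\frac14\|h-g\|_*^2\le4\Delta+\frac12\mathcal E(h)+\frac12\mathcal E(g)$. Hence
$$
\mathcal E(h)\le2\big(L(h)-L(g)\big)+3\mathcal E(g)+8\Delta. \tag{6}
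$$

## Appendix B. Proof of Theorem 4.1

Put $\ell=\log n$ and $b=\sigma/(8\sqrt\ell)$. Choose centers $c_1,\dots,c_J\in\Omega$ of a cover by balls of radius $b$, with $J\le Ab^{-d}$. For $z\in\mathbb R^D$, let $j(z)$ be the first index of a nearest center. The cells $\Omega_j=\{x\in\Omega:j(x)=j\}$ partition $\Omega$, and $\Omega_j$ lies within distance $b$ of $c_j$. Let $I_j=\{i:x_i\in\Omega_j\}$ and $n_j=|I_j|$.

Put $m=\lceil\log N\rceil$. Let $\mathcal P_j$ be the space of functions on $\Omega_j$ that are polynomials of degree at most $ms$ in $U_{c_j}(x-c_j)$. Its dimension is at most $\kappa=(ms+1)^p\lesssim\ell^p$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. For $h\in L_2(Q_{x'})$, write $h_{x'}(\xi)=h(x'+\sigma\xi)-Sh(x')$. Its norm in $L_2(\gamma)$ satisfies $\|h_{x'}\|_\gamma^2=v_{x'}(h)$.

The first four lemmas assume the conditions of Theorem 4.1 and are proved in Appendix E.

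**Lemma B.1 (Local polynomial structure).** For $x,x'\in\Omega_j$ there are functions $r_{x,x'}\in L_2(\gamma)$ with $\|r_{x,x'}\|_\gamma^2\lesssim1/N$ and the following property. For every $x'\in\Omega_j$ and $h\in L_2(Q_{x'})$, the function $x\mapsto Sh(x)-\langle h_{x'},r_{x,x'}\rangle_\gamma$ belongs to $\mathcal P_j$.

**Lemma B.2 (Label noise).** $\mathbb E\Delta\lesssim J\kappa/n$.

**Lemma B.3 (Test-time views).** For $x,x'\in\Omega_j$, $h\in L_2(Q_{x'})$ and $N'\ge N$,
$$
\mathbb E\min\big\{4,(\bar h_{N'}(x)-Sh(x))^2\big\}\lesssim v_{x'}(h)/N+1/n .
$$

**Lemma B.4 (Approximation).** There is a deterministic function $h^\circ$ such that, for all $x\in\Omega$,
$$
|Sh^\circ(x)-f^*(x)|^2\lesssim(\sigma^2\ell)^s,\qquad v_x(h^\circ)\lesssim\sigma^2+(\sigma^2\ell)^s .
$$

**Lemma B.5** (Györfi et al., 2002, Theorem 11.2 and the proof of Theorem 11.3). Let $\mathcal P$ be a fixed linear space of measurable functions of dimension $k\ge1$, and let $|f^*|\le1$. Then
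$$
\Xi_1=\sup_{\pi\in\mathcal P}\big(\|[\pi]-f^*\|_{L_2(P_X)}-2\|[\pi]-f^*\|_n\big)_+^2
$$
has expectation at most an absolute constant times $k\log n/n$.

*Proof of Theorem 4.1.* Let $\mathcal P$ consist of the functions whose restriction to each $\Omega_j$ lies in $\mathcal P_j$. Lemma B.5 gives $\mathbb E\Xi_1\lesssim J\kappa\ell/n$.

Call a cell *sparse* if $n_j\le nP_X(\Omega_j)/2$, and let $\Xi_2$ be the total probability of the sparse cells. By the Chernoff bound,
$$
\mathbb E\Xi_2\le\sum_jP_X(\Omega_j)e^{-nP_X(\Omega_j)/8}\le3J/n .
$$

Fix $h\in L_2(\bar Q)$. In each cell with $n_j\ge1$, choose a sample point $x'$ that minimizes $v_{x'}(h)$, and call the minimum $v_j$. Then $\sum_jn_jv_j\le nV_n(h)$. By Lemma B.1, there is $\pi\in\mathcal P$ with $|Sh-\pi|^2\lesssim v_j/N$ on each such cell. Consequently,
$$
\|[\pi]-f^*\|_n^2\le2\|Sh-f^*\|_n^2+2\|Sh-\pi\|_n^2\lesssim\mathcal E(h).
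$$
For $x$ in a cell that is not sparse, Lemma B.3 gives
$$
\mathbb E\big([\bar h_{N'}(x)]-[\pi(x)]\big)^2\lesssim v_j/N+1/n .
$$
Such a cell has $P_X(\Omega_j)\le2n_j/n$. On sparse cells the left side is at most $4$. Integrating over $x$ and using the definition of $\Xi_1$, we obtain
$$
R_{N'}(h)\lesssim\|[\pi]-f^*\|_{L_2(P_X)}^2+\frac{V_n(h)}N+\frac1n+\Xi_2\lesssim\mathcal E(h)+\Xi_1+\Xi_2+\frac1n. \tag{7}
$$
Now apply (6) with $g=h^\circ$, and use $L(h^\circ)\ge\min L$. This proves the claimed inequality with
$$
\Xi=C\big(\mathcal E(h^\circ)+\Delta+\Xi_1+\Xi_2+1/n\big),
$$
which depends on neither $h$ nor $N'$. Lemma B.4 gives $\mathcal E(h^\circ)\lesssim\sigma^2/N+(\sigma^2\ell)^s$. By Lemma B.2 and the bounds above, the other terms have expectation $\lesssim J\kappa\ell/n\lesssim\ell^{p+1+d/2}/(n\sigma^d)$. ∎

## Appendix C. Proofs of Theorem 4.2 and Corollary 4.1

*Proof of Theorem 4.2.* For $\sigma=(N/n)^{1/(2+d)}$, the condition $N\le\sigma^{2-2s}$ is equivalent to $N\le N_*$. Since $N_*<n$, all conditions of Theorem 4.1 hold. Moreover,
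$$
\sigma^{2s}\le\frac{\sigma^2}N=\frac1{n\sigma^d}=\rho(n,N).
$$
Taking expectations in Theorem 4.1 gives (4), and (5) follows from (1). ∎

*Proof of Corollary 4.1.* Note that $1/n\le\rho(n,N)$.

**Part 1.** One-hidden-layer networks with a bounded nonconstant activation are dense in $L_2(\mu)$ for every finite measure $\mu$ on $\mathbb R^D$ (Hornik, 1991, Theorem 1). The function $t_+-(t-1)_+$ is such an activation. So for each sample, the infimum of $L$ over ReLU networks of width $W$ decreases to $\min L$. The gap is at most $L(0)$, which is integrable. By dominated convergence its expectation is at most $1/n$ for some width $W_0$. Theorem 4.2 now applies.

**Part 2.** In this part, $C''$ denotes constants that may depend on $D$, $\Omega$ and $K$. Differentiating formula (11) below shows that
$$
|\partial^\alpha h^\circ(z)|\le C''\sigma^{-|\alpha|}(1+|z|)^s
$$
for derivatives up to any fixed order. Let $\chi:\mathbb R^D\to[0,1]$ be smooth, compactly supported and equal to one on the unit ball. Put $g(z)=\chi(z/M)h^\circ(z)$. Markov's inequality gives $\|g-h^\circ\|_{L_2(Q_x)}^2\le C''/M$ for $x\in\Omega$. Take $M=C''n$. Then $\mathcal E(g)\le2\mathcal E(h^\circ)+2/n$, and both $\|g\|_K^2$ and $\mathbb EL(g)$ are bounded by a power of $n$.

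Let $a_t$ and $b_t$ be the residuals of $h_t$ and $g$ at step $t$. Since $\|\Phi_t\|_K\le1$ and $2a_t(a_t-b_t)\ge a_t^2-b_t^2$,
$$
\|h_{t+1}-g\|_K^2\le\|h_t-g\|_K^2-\beta_t(1-\beta_t)a_t^2+\beta_tb_t^2 .
$$
Take expectations, sum over the steps, and use convexity of $L$. The weighted average $\tilde h_t$ satisfies
$$
\mathbb E[L(\tilde h_t)-L(g)]\le\frac{\|g\|_K^2+\mathbb EL(g)\sum_{\tau\le t}\beta_\tau^2}{\sum_{\tau\le t}\beta_\tau(1-\beta_\tau)}\le\frac{4\|g\|_K^2+(1+\log t)\,\mathbb EL(g)}{\sqrt t}.
$$
For suitable $C'$, this is at most $1/n$ for all $t\ge n^{C'}$. Combining (6) and (7) gives (4).

**Part 3.** There are $O(\ell^2)$ candidates. Round $n^{-1/(2s+d)}$ and $N_*$ down to powers of two. This pair satisfies the conditions of Theorem 4.1, so one candidate satisfies (5).

Condition on the trained candidates, and let $R_k$ be their test errors. Let $Y_k$ be the validation error of candidate $k$, computed with fresh views, minus that of $f^*$. Then $\mathbb EY_k=R_k$ and $\operatorname{Var}Y_k\le4(1+A)R_k/n$. If $R_k>0$, then
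$$
\Theta_k:=\big(|Y_k-R_k|-R_k/2\big)_+\le\frac{(Y_k-R_k)^2}{2R_k},
$$
and if $R_k=0$, then $\Theta_k=0$. Hence $\mathbb E\Theta_k\lesssim1/n$. The selected index satisfies $R_{\hat k}\le3\min_kR_k+4\sum_k\Theta_k$, and the resulting term $\ell^2/n$ is absorbed in (5). ∎

## Appendix D. Proof of Theorem 4.3

In this appendix, constants depend only on $d$. Put $f_0=0$ and $f_a(x)=x^{(a)}/2$. Choose the integer $\nu$ with $2^\nu\le n^{1/(d+1)}<2^{\nu+1}$. Let $\mathcal G$ be the set of centers of the dyadic cubes of side $2^{-\nu}$ in $[0,1]^d$. Let $R^*$ be the largest value of $\mathbb ER_{N'}(\hat h)$ over the targets $f_0,\dots,f_d$ and the uniform distributions on nonempty sets $\mathcal F\subset\mathcal G$.

### D.1 Reduction to a fixed sample

Call a sample of inputs from $\mathcal F$ *balanced* if each point of $\mathcal F$ occurs between $n/(2|\mathcal F|)$ and $2n/|\mathcal F|$ times. Its empirical distribution is then within a factor of two of the uniform distribution on $\mathcal F$. Since $n/|\mathcal F|\ge n^{1/(d+1)}$, Chernoff and union bounds show that the sample is balanced with probability at least $1/2$ for $n\ge n_0$.

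For each $\mathcal F$ we can therefore fix a balanced sample such that
$$
\mathbb E\big([\,\overline{\hat h}_{N'}(x_\iota)]-f(x_\iota)\big)^2\le4(d+1)R^*\qquad\text{for every target }f\in\{f_0,\dots,f_d\}. \tag{8}
$$
Here $\iota$ is uniform on $\{1,\dots,n\}$, and the expectation is over $\iota$, the views and the errors.

Let $\bar w$ be the average of $w$ over the $N'$ views of $x_\iota$, or its mean given $\iota$ if $N'=\infty$. It is a probability vector. Put $\mathbf f=(f(x_i))_i$. By Proposition 3.1, the unclipped prediction is
$$
\bar w^\top B\mathbf f+\bar w^\top B\epsilon .
$$
Given $\iota$ and the views, the second term is centered normal with variance $|B\bar w|^2\ge|\bar w|^2$.

Let $h_f=w^\top B\mathbf f$, which minimizes $\mathcal E$ for the target $f$. Let $\delta=\bar w^\top B\mathbf f-f(x_\iota)$ be its prediction error. With probability at least $1/2$, the normal term does not have the opposite sign to $\delta$. Since $|f|\le1/2$, the clipped error is then at least $\min\{|\delta|,1/2\}$. So (8) gives $\mathbb E\min\{\delta^2,1/4\}\lesssim R^*$.

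Because $N'\ge N$, we also have $\mathbb E\delta^2\le\mathcal E(h_f)\le\mathcal E(0)\le1/4$. By Cauchy–Schwarz,
$$
\mathbb E|\delta|\le\big(\mathbb E\min\{\delta^2,\tfrac14\}\big)^{1/2}+\tfrac12\,\mathbb P\big(|\delta|>\tfrac12\big)^{1/2}\lesssim\sqrt{R^*}. \tag{9}
$$

### D.2 Localization forces variance

Say that $Q$ *localizes at radius $r$* if there is a measurable $\psi:\mathcal Z\to\mathbb R^d$ such that $\mathbb P(\|\psi(z)-x\|_\infty>r)\le1/8$, where $x$ is uniform on $\mathcal G$ and $z\sim Q_x$. We claim that this implies
$$
R^*\gtrsim\frac1{n(r+2^{-\nu})^d}. \tag{10}
$$

Use the fixed sample for $\mathcal F=\mathcal G$. Draw $z\sim Q_{x_\iota}$, and then draw $\iota'$ from $w(z)$. The pairs $(\iota,z)$ and $(\iota',z)$ have the same law. By balance, each of $x_\iota$ and $x_{\iota'}$ is within $r$ of $\psi(z)$ with probability at least $3/4$. With $\mathcal B_i=\{k:\|x_k-x_i\|_\infty\le2r\}$, we get
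$$
\mathbb E\sum_{k\in\mathcal B_\iota}\bar w_k=\mathbb P(\iota'\in\mathcal B_\iota)\ge\frac12 .
$$
Balance also gives $|\mathcal B_i|\le2n(4r+2^{-\nu})^d$. By the Cauchy–Schwarz and Jensen inequalities,
$$
\mathbb E|\bar w|^2\ge\frac1{8n(4r+2^{-\nu})^d}.
$$
A centered normal variable of variance $\tau^2$ has clipped second moment $\gtrsim\min\{1,\tau^2\}$. Since $|\bar w|\le1$, inequality (8) with $f=f_0$ gives $R^*\gtrsim\mathbb E|\bar w|^2$. This proves (10).

### D.3 Localization from the test views

Let $N'<\infty$, $\mathcal F=\mathcal G$ and $f=f_a$. Given $\iota$, the variables $W_k=h_f(z_k)-Sh_f(x_\iota)$ are i.i.d. and centered. Their average is $\delta-\mathbb E[\delta\mid\iota]$. Symmetrization and Khintchine's inequality give
$$
2N'\,\mathbb E|\delta|\ge\mathbb E\Big|\sum_kW_k\Big|\gtrsim\mathbb E\Big(\sum_kW_k^2\Big)^{1/2}\ge\sqrt{N'}\,\mathbb E|W_1| .
$$
Also $\mathbb E|Sh_f(x_\iota)-f(x_\iota)|\le\mathbb E|\delta|$. By (9),
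$$
\mathbb E|h_f(z_1)-f(x_\iota)|\lesssim\sqrt{N'R^*}.
$$
Take $\psi=(2h_{f_1},\dots,2h_{f_d})$. By balance and Markov's inequality, $Q$ localizes at a radius $\lesssim\sqrt{N'R^*}$.

### D.4 Localization from the training views

For any $\mathcal F$ and its fixed sample, the definition of $B$ gives
$$
(I-T)\mathbf f=\big(I+(N-1)T\big)(\mathbf f-TB\mathbf f).
$$
The $i$th entry of $TB\mathbf f-\mathbf f$ is $\mathbb E[\delta\mid\iota=i]$. The doubly stochastic matrix $T$ is a contraction in $\ell_1$. So (9) yields
$$
n^{-1}\|(I-T)\mathbf f\|_1\lesssim N\sqrt{R^*}.
$$

We turn this bound into tests. For a coordinate $a$ and a level $l\le\nu$, the *slab* with index $k$ is $\{x\in\mathcal G:\lfloor2^lx^{(a)}\rfloor=k\}$. Let $\mathcal F$ be the union of two such slabs whose indices differ by $2$ or $3$, and take $f=f_a$. Let $I_-$ and $I_+$ be the sets of sample indices in the lower and upper slab, and put $w_\pm=\sum_{i\in I_\pm}w_i$. By symmetry of $T$, the terms with both indices in $I_+$ cancel, and
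$$
\frac1n\sum_{i\in I_+}\big((I-T)\mathbf f\big)_i=\frac1n\sum_{i\in I_+,\,k\in I_-}T_{ik}\big(f(x_i)-f(x_k)\big)\ge2^{-l-1}\int w_+w_-\,d\bar Q .
$$
Consider the test that selects the slab with the larger value of $w_\pm(z)$. Under the empirical distribution, its error probability is
$$
\int\min\{w_+,w_-\}\,d\bar Q\le2\int w_+w_-\,d\bar Q\lesssim2^lN\sqrt{R^*}.
$$
By balance, the same order holds under the uniform distribution on $\mathcal F$.

Now let $x$ be uniform on $\mathcal G$ and $z\sim Q_x$. Since $\mathbb P(x\in\mathcal F)=2^{1-l}$, the probability that $x\in\mathcal F$ and this test errs is $\lesssim N\sqrt{R^*}$. There are at most $2d\cdot2^l$ tests at level $l$.

Fix $l_0\in\{2,\dots,\nu\}$. Call $x'\in\mathcal G$ *compatible* with $z$ if every test of level at most $l_0$ whose set $\mathcal F$ contains $x'$ selects the slab of $x'$. By a union bound, $x$ fails to be compatible with $z$ with probability at most $C_12^{l_0}N\sqrt{R^*}$.

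The slab indices of two compatible points differ by at most one at level $l_0$, in every coordinate. Otherwise, take the first level at which they differ by at least two. At the preceding level they differ by at most one, so at this level they differ by $2$ or $3$. The corresponding test would then select both slabs, which is impossible. Thus any two compatible points are within $2^{1-l_0}$ of each other in the maximum norm.

Let $\psi(z)$ be the first compatible point in a fixed ordering, and an arbitrary point if there is none. Take the largest $l_0\in\{2,\dots,\nu\}$ with $C_12^{l_0}N\sqrt{R^*}\le1/8$. Then $Q$ localizes at a radius $\lesssim N\sqrt{R^*}+2^{-\nu}$. If no such $l_0$ exists, then $N\sqrt{R^*}\gtrsim1$, and a constant $\psi$ gives the same conclusion.

### D.5 Conclusion

Put $M=\min\{N',N^2\}$. Sections D.3 and D.4, together with (10), give
$$
R^*\gtrsim n^{-1}\big(\sqrt{MR^*}+2^{-\nu}\big)^{-d}.
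$$
If $\sqrt{MR^*}\ge2^{-\nu}$, then $(R^*)^{1+d/2}\gtrsim n^{-1}M^{-d/2}$, that is, $R^*\gtrsim\rho(n,M)$. Otherwise,
$$
R^*\gtrsim2^{\nu d}/n\gtrsim n^{-1/(d+1)}\ge\rho(n,M).
$$
When $N'\le N^2$, Section D.4 is not needed, and the argument applies with $R^*$ defined using $\mathcal F=\mathcal G$ only. ∎

## Appendix E. Proofs of the Lemmas in Appendix B

For $u\in\mathbb R^D$, let $\Lambda_u(\xi)=\exp(\langle u,\xi\rangle-|u|^2/2)$ be the density of $\mathcal N(u,I)$ with respect to $\gamma$. For $x,x'\in\Omega_j$, put $u=(x-x')/\sigma$. Then
$$
|u|^2\le\frac1{16\ell},\qquad Sh(x)=\big\langle h(x'+\sigma\,\cdot),\Lambda_u\big\rangle_\gamma .
$$
The same formula shows that $Sh$ is defined everywhere when $h\in L_2(\bar Q)$. We also use the identity $\Lambda_u^2=e^{|u|^2}\Lambda_{2u}$.

### E.1 Proof of Lemma B.1

Write $c=c_j$ and $u'=\big(\Gamma_c(U_c(x-c))-x'\big)/\sigma$. By Assumption 4.3 and $N\le\sigma^{2-2s}$,
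$$
|u-u'|\le Ab^s/\sigma\le AN^{-1/2}.
$$
Every point $\bar u$ of the segment from $u'$ to $u$ has $|\bar u|\le1+A$. The derivative of $\Lambda$ along this segment is $\langle u-u',\xi-\bar u\rangle\Lambda_{\bar u}$, and its squared norm is
$$
e^{|\bar u|^2}\big(|u-u'|^2+\langle u-u',\bar u\rangle^2\big).
$$
Hence $\|\Lambda_u-\Lambda_{u'}\|_\gamma^2\lesssim1/N$.

In the Hermite expansion $\Lambda_{u'}=\sum_\alpha (u')^\alpha H_\alpha/\alpha!$, the part of degree $k$ has squared norm $|u'|^{2k}/k!$ in every dimension. Let $\Lambda_{u'}^{\le m}$ be the sum of the parts of degree at most $m$. Then
$$
\|\Lambda_{u'}-\Lambda_{u'}^{\le m}\|_\gamma^2=\sum_{k>m}\frac{|u'|^{2k}}{k!}\le e^{-m}\exp\big(e(1+A)^2\big)\lesssim\frac1N .
$$
Set $r_{x,x'}=\Lambda_u-\Lambda_{u'}^{\le m}$. It has squared norm $\lesssim1/N$ and mean zero under $\gamma$. Therefore
$$
Sh(x)-\langle h_{x'},r_{x,x'}\rangle_\gamma=\big\langle h(x'+\sigma\,\cdot),\Lambda_{u'}^{\le m}\big\rangle_\gamma .
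$$
The right side is a polynomial of degree at most $m$ in $u'$. It is thus a polynomial of degree at most $ms$ in $U_c(x-c)$. ∎

### E.2 Proof of Lemma B.2

Condition on the inputs. Split the expression defining $n\Delta$ into cells. In cell $j$, write $\sum_{l\in I_j}v_{x_l}(g)$ as the average over $l\in I_j$ of $n_jv_{x_l}(g)$. Taking suprema separately gives
$$
n\Delta\le\sum_{j:\,n_j\ge1}\frac1{n_j}\sum_{l\in I_j}\Delta_{jl},\qquad \Delta_{jl}=\sup_g\Big\{\sum_{i\in I_j}\big(2\epsilon_iSg(x_i)-Sg(x_i)^2\big)-\frac{n_j}Nv_{x_l}(g)\Big\}.
$$
Fix $j$ and $l$, and restrict $\epsilon$ to $I_j$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{I_j}$ onto $\{(\pi(x_i))_{i\in I_j}:\pi\in\mathcal P_j\}$, and put $\epsilon'=\epsilon-\Pi\epsilon$. By Lemma B.1,
$$
\sum_i\epsilon_iSg(x_i)=\sum_i(\Pi\epsilon)_iSg(x_i)+\Big\langle g_{x_l},\sum_i\epsilon_i'\,r_{x_i,x_l}\Big\rangle_\gamma .
$$
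Since $\|g_{x_l}\|_\gamma^2=v_{x_l}(g)$, completing both squares gives
$$
\Delta_{jl}\le|\Pi\epsilon|^2+\frac N{n_j}\Big\|\sum_i\epsilon_i'\,r_{x_i,x_l}\Big\|_\gamma^2 .
$$
The vectors $\epsilon$ and $\epsilon'$ are centered with covariance at most $AI$. Hence
$$
\mathbb E\Delta_{jl}\le A\kappa+\frac{AN}{n_j}\sum_{i\in I_j}\|r_{x_i,x_l}\|_\gamma^2\lesssim\kappa .
$$
Summing over the cells proves the lemma. ∎

### E.3 Proof of Lemma B.3

We may assume $N'<\infty$. A view of $x$ is $x'+\sigma\xi$ with $\xi\sim\mathcal N(u,I)$. Let $E=\{\xi:\langle u,\xi\rangle\le1\}$. On $E$ we have $\Lambda_u\le e$. Since $|u|^2\le1/(16\ell)$, the normal tail bound gives
$$
\int_{E^c}\Lambda_u^2\,d\gamma=e^{|u|^2}\,\mathbb P\big(\mathcal N(2|u|^2,|u|^2)>1\big)\le e\,n^{-2}.
$$
Write $\bar h_{N'}(x)-Sh(x)=Y_1+Y_2$, where $Y_1$ and $Y_2$ are the centered averages of $h_{x'}1_E$ and $h_{x'}1_{E^c}$. Put $v=v_{x'}(h)$. Then $\mathbb EY_1^2\le ev/N'$. By Cauchy–Schwarz, $\mathbb E|Y_2|\le2\sqrt{ev}/n\lesssim(v+1)/n$. The lemma follows from
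$$
\min\{4,(Y_1+Y_2)^2\}\le2Y_1^2+4|Y_2|
$$
and $N\le\min\{n,N'\}$. ∎

### E.4 Proof of Lemma B.4

We split a view into two independent views. One selects a chart, and the other estimates the polynomial of that chart without bias.

Let $\nabla^2$ be the Laplacian on $\mathbb R^p$. Define
$$
G_j(z)=\big(e^{-\sigma^2\nabla^2}F_{c_j}\big)\big(U_{c_j}(z-c_j)\big).
$$
The exponential series is finite, and $e^{-\sigma^2\nabla^2}F_{c_j}$ has degree at most $s$ and coefficients $\lesssim1$. For $z\sim\mathcal N(x,2\sigma^2I)$, the heat semigroup and the Gaussian Poincaré inequality in $\mathbb R^p$ give
$$
\mathbb EG_j(z)=F_{c_j}\big(U_{c_j}(x-c_j)\big),\qquad \operatorname{Var}G_j(z)\lesssim\sigma^2(1+|x-c_j|)^{2s-2}\lesssim\sigma^2+|x-c_j|^{2s}.
$$
Let $\zeta\sim\gamma$, and let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. Set
$$
h^\circ(z)=\mathbb E\,G_{j(z+\sigma\zeta)}(z-\sigma\zeta)=\int\phi_\sigma(z'-z)\,G_{j(z')}(2z-z')\,dz'. \tag{11}
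$$
If $z\sim Q_x$ is independent of $\zeta$, then $z_\pm=z\pm\sigma\zeta$ are independent, each with law $\mathcal N(x,2\sigma^2I)$. Put $\varrho=|x-c_{j(z_+)}|$. Conditioning on $z_+$, and using Assumption 4.3 and Jensen's inequality, we get
$$
|Sh^\circ(x)-f^*(x)|\le A\,\mathbb E\varrho^s,\qquad v_x(h^\circ)\le\mathbb E\big(G_{j(z_+)}(z_-)-f^*(x)\big)^2\lesssim\sigma^2+\mathbb E\varrho^{2s}.
$$

It remains to bound $\mathbb E\varrho^{2s}$. Let $c=c_{j(x)}$, so that $|x-c|\le\sigma$. Consider a center $c_k$ at distance $a\ge3\sigma$ from $x$. If $j(z_+)=k$, then $|z_+-c_k|\le|z_+-c|$, and hence
$$
2\langle z_+-x,\,c_k-c\rangle\ge a^2-\sigma^2 .
$$
Since $|c_k-c|\le a+\sigma$, the projection of $z_+-x$ on a fixed unit vector is then at least $(a-\sigma)/2\ge a/3$. This has probability at most $e^{-a^2/(36\sigma^2)}$. A union bound gives
$$
\mathbb P(\varrho\ge t)\le Je^{-t^2/(36\sigma^2)}\qquad(t\ge3\sigma).
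$$
Because $\sigma\ge1/n$, we have $\log J\lesssim\ell$. Integrating the tail gives $\mathbb E\varrho^{2s}\lesssim(\sigma^2\ell)^s$, and both claims follow. ∎
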